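# Dimension-Sensitive Hashing Algorithms for Approximate Nearest Neighbor

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a data structure for the $c$-approximate near neighbor problem on $n$ arbitrary points of $\mathbb R^d$. It has query time $dn^{\rho+o(1)}$, and space and preprocessing time $dn^{1+\rho+o(1)}$, where

$$\rho=\int_0^1\frac{ds}{\sqrt{1+4c^2(c^2-1)\,n^{4s/d}}}.$$

For every $c>1$ and every $d=O(\log n)$, this is smaller by a constant than $1/(2c^2-1)$, the exponent of optimal data-dependent hashing. In higher dimensions the two exponents agree up to $o(1)$.

We also give a second algorithm for $c=1+\epsilon$ with small $\epsilon$. It answers queries in time $O(d\log n+\epsilon^{-0.086d})$ using space $O(n\epsilon^{-0.086d})$. The previous trade-off had $d/4$ in place of $0.086d$.

## 1. Introduction

In the *approximate near neighbor* problem we are to store $n$ points of $\mathbb R^d$ so that, for a query lying within distance 1 of some stored point, we can quickly produce a stored point within distance $c$. The problem is the standard building block for nearest neighbor search when the dimension is too large for exact methods.

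The main tool for it is *locality-sensitive hashing* (LSH) [11], which gives query time roughly $n^\rho$ with space roughly $n^{1+\rho}$. Andoni and Indyk [1] obtained $\rho=1/c^2+o(1)$, which is optimal for hash functions chosen independently of the data [14]. Hash functions that depend on the data do better [2], and Andoni and Razenshteyn [4] reached $\rho=1/(2c^2-1)+o(1)$. Their bound was extended to a trade-off between time and space in [3]. McCauley [13] later improved the low-space end of that trade-off, but not the point $1/(2c^2-1)$. That exponent is optimal for data-dependent hashing when $d=\omega(\log n)$ [5, 3].

These lower bounds do not cover $d=O(\log n)$, where methods exponential in $d$ may still be slower than a linear scan. Becker, Ducas, Gama and Laarhoven [7] and Laarhoven [12] found smaller exponents in this regime. However, they need the data to be random, or the far points to be orthogonal to the query. This leaves the question of whether $1/(2c^2-1)$ can be beaten, for every $c$, on *worst-case* Euclidean data of logarithmic dimension.

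**Our results.** We show that it can. Let $\lambda=n^{-2/d}$, and define $\rho$ by

$$n^{\rho}=\left(\frac{2c^2}{\lambda+\sqrt{\lambda^2+4c^2(c^2-1)}}\right)^{d/2}.\tag{1}$$

Theorem 3.5 achieves query time $dn^{\rho+o(1)}$, and space and preprocessing time $dn^{1+\rho+o(1)}$, in every dimension. Equation (1) is equivalent to the integral in the abstract, whose integrand starts at $1/(2c^2-1)$ and decreases.

For example, for $c=2$ the exponents of [1] and [4] are $0.25$ and $0.143$. Ours is about $0.121$ for $d=4\log_2n$, $0.104$ for $d=2\log_2 n$, and $0.078$ for $d=\log_2n$. For $d=\omega(\log n)$ we only recover the bound of [4], as any hashing algorithm must. We do not know whether (1) is optimal for large $c$.

The right side of (1) never exceeds $(1-1/c^2)^{-d/4}$, which for $c=1+\epsilon$ is roughly $\epsilon^{-d/4}$. The same quantity arises in fixed dimension. There the best trade-off we know of is due to Arya, da Fonseca and Mount [6]. It gives query time about $\log n+\epsilon^{-ad}$ and space about $n\epsilon^{-bd}$ whenever $a+b=1/2$.

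Our second result, Theorem 4.4, goes well below this line. For small $\epsilon$ and every $d$, it comes arbitrarily close to any pair $a,b>0$ such that

$$2(\sqrt a+\alpha\sqrt b)(\sqrt b+\alpha\sqrt a)\ge\alpha(1-\alpha^2)\qquad\text{for all }\alpha\in[0,1].\tag{2}$$

Every interior point of the segment $a+b=1/2$ satisfies (2) strictly, and so is improved. In particular we may take $a=b=(3-2\sqrt2)/2<0.086$. The cost is a larger preprocessing time, $\epsilon^{-O(d)}n\log n$.

| Paper | Space | Query time | Comments |
|---|---|---|---|
| [1] | $n^{1+1/c^2}$ | $n^{1/c^2}$ | |
| [4] | $n^{1+1/(2c^2-1)}$ | $n^{1/(2c^2-1)}$ | |
| here | $n^{1+\rho}$ | $n^{\rho}$ | $\rho\le\frac1{2c^2-1}-\Omega(1)$ if $d=O(\log n)$ |
| [6] | $n\epsilon^{-d/4}$ | $\epsilon^{-d/4}$ | fixed $d$ |
| here | $n\epsilon^{-0.086d}$ | $\epsilon^{-0.086d}$ | any $d$, small $\epsilon$ |

**Figure 1.** Worst-case bounds for Euclidean data, with lower-order factors and terms suppressed.

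### 1.1. Techniques

Like [3], our first algorithm is a tree of random spherical caps, the filters of [7]. Caps work well when most data points are nearly orthogonal to both the query $q$ and its neighbor $p$. In [2, 4, 3] this is arranged by removing dense clusters. We use a simpler version of that idea. If the condition fails, then a sampled data point is aligned with $p$ or with $q$, and we project out its direction.

We also project out the direction of each cap. The gain comes from following the potential $2\|p\|\|q\|+2\langle p,q\rangle$ through these projections. It never increases, and a cap that shrinks the data by a factor $e^h$ reduces it by a factor of about $e^{2h/d}$ or more. A cap costs the full exponent $1/(2c^2-1)$ only when the potential equals $2c^2-1$, and for $d=O(\log n)$ the potential cannot stay near that value. Shrinking caps play a similar role in classical packing bounds [15].

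**High accuracy.** For small $\epsilon$ we fit the filters to a distribution of queries. Each filter is generated by a random walk on distributions, a discrete form of Eldan's stochastic localization [8]. A step of the walk follows a pair of canonical directions [10] of the query and its neighbor.

If their correlation is high, the step is cheap, because the query and its neighbor tend to agree on it. If their correlation is low, the step substantially improves a random remaining data point as an answer. This comparison is in the spirit of the information ratio of [16], and it produces condition (2). The walks are turned into a data structure by sampling, as in channel simulation [9].

## 2. Preliminaries

### 2.1. Notation

All norms are Euclidean. For a subspace $E$, we write $x_E$ for the orthogonal projection of $x$ onto $E$. We work on a real RAM with the floor function and random sampling. For the preprocessing time in Section 4, a $d\times d$ singular value decomposition counts as $d^{O(1)}$ operations.

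We use two standard tail bounds.

**Fact 2.1.** *A centered normal variable of variance at most 1 exceeds $s\ge0$ with probability at most $e^{-s^2/2}$.*

**Fact 2.2.** *If $g$ is a standard Gaussian vector in $\mathbb R^k$ and $0<\delta<1$, then $\Pr[\,|\|g\|^2-k|>\delta k\,]\le2e^{-\delta^2k/8}$.*

Our potential is $Z(p,q)=2\|p\|\|q\|+2\langle p,q\rangle$.

**Lemma 2.3.** *Let $v$ be a unit vector, and let $p',q'$ be the projections of nonzero vectors $p,q$ onto $v^\perp$. Then*

$$Z(p',q')\le Z(p,q)-\|p\|\|q\|\left\langle v,\frac p{\|p\|}+\frac q{\|q\|}\right\rangle^2.$$

*Proof.* Let $s=\sqrt{\|q\|/\|p\|}$ and $w=sp+q/s$, so that $\|w\|^2=Z(p,q)$. By the AM–GM inequality, $Z(p',q')\le\|sp'+q'/s\|^2=\|w\|^2-\langle v,w\rangle^2$. □

### 2.2. Problem definition

**Definition 2.4** ($c$-NN)**.** *A data structure for a set $P$ of $n$ points in $\mathbb R^d$ solves $c$-NN if the following holds for each fixed $q$ within distance 1 of $P$. With probability at least $2/3$, it returns a point of $P$ within distance $c$ of $q$.*

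Other radii reduce to radius 1 by scaling. A data point is *far* if its distance to $q$ exceeds $c$.

## 3. Main algorithm

Fix $c>1$ and let $n$ be large. In this section

$$L=\ln n,\qquad m=c^2-1,\qquad h=\sqrt L,\qquad\delta=1/\ln L,\qquad\iota=L^{-10}.$$

Implicit constants depend on $c$, uniformly on compact subsets of $(1,\infty)$.

### 3.1. Filter tree for $l_2$

**Preparing the input.** We may assume $L^{3/4}\le d\le L^2$. A smaller dimension is padded with zeros, and then $\rho=o(1)$ both before and after padding. A larger dimension is reduced to $\lfloor L^2\rfloor$ by a Gaussian random projection. By Fact 2.2, with probability $1-o(1)$ this preserves all distances from $q$ to $P$ within a factor $1\pm L^{-1/3}$. So $c$ changes by $o(1)$, and $\rho=1/(2c^2-1)\pm o(1)$ both before and after. Candidate answers are always compared in the original space.

Next we impose a randomly shifted grid of side $4\sqrt d$. Two points at distance at most 1 share a cell with probability at least $3/4$. Each cell is treated separately, with the origin at one of its corners. All norms are then at most $4L^2$.

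**The tree.** A node is a pair $(S,E)$, where $S$ is a nonempty set of data points and $E$ is a subspace. At such a node we write $\hat x=x_E/\|x_E\|$, with $\hat x=0$ if $x_E=0$. Children are produced by *filters*, and each filter has a *price*. The total price along a path is limited to

$$B=\rho L+L/\sqrt{\ln L}.$$

The construction is given in Figure 2.

> **Building the structure for one cell.** Group the points by $\lfloor\|x\|^2/\iota\rfloor$. Each group $S$ gives a root $(S,\mathbb R^d)$. At a node $(S,E)$:
>
> 1. Store a uniformly random point of $S$. If the depth is at least $2h$, stop.
> 2. Create $\lceil e^h\rceil$ *pivot filters* of price $h$. Each has vector $g=x_E$ for an independent uniform $x\in S$. Every point passes a pivot filter.
> 3. For each integer $b\in[0,2h]$, create $\lceil e^{h+b}\rceil$ *cap filters* of price $b$. Each has an independent standard Gaussian vector $g\in E$. A point $x$ passes if $\langle g,\hat x\rangle\ge\sqrt{2h}$.
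> 4. Discard a filter if $g=0$, or if it would raise the total price of the path above $B$.
> 5. For each remaining filter, let $v=g/\|g\|$ and group the passing points of $S$ by $\lfloor\langle x,v\rangle/\iota\rfloor$. Each group $S'$ gives a child $(S',E\cap v^\perp)$.
>
> **Answering a query $q$.**
>
> 1. Visit all roots in the cell of $q$. From a visited node, visit all children of every filter that $q$ passes.
> 2. Return the closest of the points stored at visited nodes.

**Figure 2.** Construction of the filter tree, and the query procedure.

### 3.2. Analysis of the filter tree

The prices control the running time.

**Lemma 3.1.** *The expected query time is $n^{\rho+o(1)}$. The expected space and construction time are $n^{1+\rho+o(1)}$.*

*Proof.* Fix a data or query point $z$. Say that $z$ *reaches* a node of its cell if it passes all filters above that node. There are $L^{O(1)}$ roots per cell and $L^{O(1)}$ children per filter. By Fact 2.1, at any node $z$ passes $O(e^b)$ filters of price $b$ in expectation.

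Give each reached node the weight $e^{-\text{total price}}$. The expected total weight then grows by a factor at most $L^{O(1)}$ per level. Since each weight is at least $e^{-B}$, the expected number of reached nodes is at most $e^BL^{O(h)}=n^{\rho+o(1)}$. Handling one point at one node takes time $e^{3h}L^{O(1)}=n^{o(1)}$, and every node contains a data point that reaches it. □

Now fix $q$ and $p\in P$ in the same cell, with $\|p-q\|\le1$. At a node containing $p$, put $\Pi=\|p_E\|\|q_E\|$ and $Z=Z(p_E,q_E)$. Primes denote the values at a child. Neither quantity increases down the tree; for $Z$ this is Lemma 2.3. Define

$$R(Z)=\min\{1/Z,\ 1-2m/Z\}.$$

The following lemma is the core of the analysis.

**Lemma 3.2.** *Suppose $p\in S$ and more than half of $S$ is far. Then $\Pi\ge m/5$. Moreover, ignoring the limits on depth and price, one of the following holds.*

*(P) With probability at least $1/2$, some pivot filter leads $p$ and $q$ to a child with $\Pi'\le\sqrt{1-\delta^2}\,\Pi$.*

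*(C) There is $r\in[0,1]$ with $r\le R(Z)+4\delta$ such that, with probability at least $1/2$, some cap filter of price $\lceil(r+\delta)h\rceil$ leads $p$ and $q$ to a child with*

$$|S'|\le e^{-(1-6\delta)h}|S|\quad\text{and}\quad Z'\le Ze^{-\Delta},\qquad\text{where }\Delta=\frac{2h(1+r)}{(1+\delta)d}.$$

*Proof.* We first derive two constraints on $\alpha=\langle\hat p,\hat q\rangle$, and then treat the two kinds of filter.

The complement of $E$ has an orthonormal basis of $O(h)$ filter directions. Every $x\in S$ agrees with $p$ up to $\iota$ along each of them, and also in squared norm. Hence

$$\|x-q\|^2-\|p-q\|^2=2\langle p_E-x_E,q_E\rangle+O(L^{-7}),\qquad\|x_E\|^2=\|p_E\|^2+O(L^{-7}).$$

For a far point $x\in S$ this gives

$$m\le2\Pi\big(\alpha+|\langle\hat x,\hat q\rangle|\big)+O(1/L).\tag{3}$$

In particular $\Pi\ge m/5$. We also have

$$2\Pi(1-\alpha)\le\|p_E-q_E\|^2\le1.\tag{4}$$

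Call $x$ *aligned* if $|\langle\hat x,\hat p\rangle|>\delta$ or $|\langle\hat x,\hat q\rangle|>\delta$. Suppose at least an $e^{-h}$ fraction of $S$ is aligned. Then some pivot is aligned with probability at least $1-1/e$. Projecting it out multiplies $\|p_E\|$ or $\|q_E\|$ by at most $\sqrt{1-\delta^2}$, so (P) holds.

Otherwise some far point is not aligned, and (3) gives $m\le2\Pi(\alpha+2\delta)$. With (4) we get $m(1-\alpha)\le\alpha+2\delta$, so $\alpha>0$. Let $r=(1-\alpha)/(1+\alpha)$. Since $Z=2\Pi(1+\alpha)$,

$$r=\frac{2\Pi(1-\alpha)}Z\le\frac1Z,\qquad r=1-\frac{4\Pi\alpha}Z\le1-\frac{2m}Z+4\delta.$$

Put $t=\sqrt{2h}$ and $g_0=(t+1)(\hat p+\hat q)/(1+\alpha)$. Then $\langle g_0,\hat p\rangle=\langle g_0,\hat q\rangle=t+1$ and $\|g_0\|^2=(1+r)(t+1)^2$. For one cap filter, consider the event that the component of $g$ in the span of $\hat p,\hat q$ is within distance 1 of $g_0$. Bounding the Gaussian density from below shows that this event has probability at least $e^{-(1+r)h-O(\sqrt h)}$. It implies that both $p$ and $q$ pass.

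Condition on this event. The remaining component of $g$ is still standard Gaussian. By Fact 2.1, a point that is not aligned passes with probability at most

$$\exp\big(-((1-2\delta)t-2)^2/2\big)\le e^{-(1-5\delta)h}.$$

So the expected fraction of $S$ that passes is at most $2e^{-(1-5\delta)h}$. By Markov's inequality, the fraction is at most $e^{-(1-6\delta)h}$ with probability $1-o(1)$.

Also $\|g\|^2\le(1+\delta)d$ with probability $1-o(1)$, by Fact 2.2 and $h=o(\delta d)$. In that case Lemma 2.3 and the identity $4\Pi=(1+r)Z$ give

$$Z'\le Z-\frac{4\Pi t^2}{(1+\delta)d}=Z(1-\Delta).$$

There are at least $e^{(1+r+\delta)h}$ independent filters of price $\lceil(r+\delta)h\rceil$. Since $\sqrt h=o(\delta h)$, one of them has all these properties with probability $1-o(1)$. This proves (C). □

To add up the prices we need one integral, which is evaluated in the appendix.

**Lemma 3.3.** *Let $\nu=\lambda/\sqrt{\lambda^2+4c^2m}$. Put $f(y)=\frac{R(e^y)-\nu}{1+R(e^y)}$ if $R(e^y)>\nu$, and $f(y)=0$ otherwise. Then $f$ is $O(1)$-Lipschitz, $0\le f\le1$, and*

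$$\nu L+\frac d2\int_{-\infty}^\infty f(y)\,dy=\rho L.$$

**Lemma 3.4.** *The query returns a point that is not far with probability at least $2^{-2h-1}$.*

*Proof.* Start at the root containing $p$. While more than half of the current set is far, try to move to a child given by Lemma 3.2. We show that no such sequence of moves reaches the limits on depth or price.

Initially $\Pi\le16L^4$, and every move starts from $\Pi\ge m/5$. So there are $O(\ln^3L)$ pivot moves, of total price $O(h\ln^3L)$. Since $S$ stays nonempty, there are at most $L/((1-6\delta)h)$ cap moves. The depth therefore stays below $2h$.

For a cap move we have $\frac{r-\nu}{1+r}\le f(\ln Z)+O(\delta)$ and $\Delta=O(L^{-1/4})\le\delta$. Its price is thus at most

$$\nu h+(1+\delta)\frac{d\Delta}2\cdot\frac{r-\nu}{1+r}+O(\delta h)\ \le\ \nu h+\frac d2\int_{\ln Z-\Delta}^{\ln Z}f(y)\,dy+O(\delta h).$$

These intervals of integration have disjoint interiors, because $Z$ never increases and a cap move lowers $\ln Z$ by at least $\Delta$. By Lemma 3.3, the total price is at most $\rho L+O(\delta L)\le B$.

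Each move uses fresh randomness and succeeds with probability at least $1/2$. At the last node, the stored point is not far with probability at least $1/2$. □

**Theorem 3.5.** *For every fixed $c>1$ and every $d$, the $c$-NN problem in $l_2^d$ can be solved with query time $O(dn^{\rho+o(1)})$, and space and preprocessing time $O(dn^{1+\rho+o(1)})$, where $\rho$ is given by (1).*

*Proof.* Build $O(2^{2h})=n^{o(1)}$ independent copies of the grid and its trees. By Lemma 3.4, one of them succeeds with probability at least $0.9$. Lemma 3.1 gives the bounds in expectation, with a factor $d$ for the work in the original space. Aborting at a large constant multiple of these bounds makes them worst-case, and leaves success probability at least $2/3$. □

## 4. Algorithm for high accuracy

Let $c=1+\epsilon$. Fix $\gamma>0$ and $a,b>0$ satisfying (2). We may assume $a,b\le1/2$, since (2) holds whenever $a+b\ge1/2$.

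We reset the parameters. Let $\delta\le1/30$ be a sufficiently small constant, depending on $\gamma$, with $1/\delta$ an integer. Put

$$L=d\ln(1/\epsilon),\qquad J=\delta^{-4},\qquad H=\delta^3L,\qquad\tau=\delta^5L.$$

Finally, $\epsilon$ is sufficiently small in terms of $\delta$. Thus $L$ is large and $d/L$ is small.

### 4.1. Filters fitted to the queries

**Preparing the input.** Round each query to a grid of side $\epsilon/(2\sqrt d)$, which moves it by at most $\epsilon/4$. Partition space into cubical cells of diameter 1, and give each cell the data points within distance 2 of it. By a volume bound, each data point goes to $2^{O(d)}$ cells. We keep the nonempty cells in a sorted list and treat each one separately.

From now on $P$ is the point set of one cell, and $Q$ is the set of grid points of that cell within distance $1+\epsilon/4$ of $P$. We have $|Q|\le e^{2L}$. For $q\in Q$, let $p(q)$ be a nearest point of $P$, and for $x\in P$ let

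$$W(x,q)=\|x-q\|^2-\|p(q)-q\|^2\in[0,9].$$

We say that $x$ *answers* $q$ if $W(x,q)\le\epsilon$. Such a point is within $1+3\epsilon/4$ of $q$, and so within $1+\epsilon$ of the unrounded query.

For a distribution $\pi$ on $Q$, let $Y\sim\pi$, let $X=p(Y)$, and let $X'$ be an independent copy of $X$. Define

$$M(\pi)=\mathbb E\,W(X',Y)=2\big(\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle\big).$$

Since $W\ge0$,

$$\pi'\le k\pi\text{ pointwise}\quad\Longrightarrow\quad M(\pi')\le k^2M(\pi).\tag{5}$$

**Lemma 4.1.** *If $M(\pi)>0$, there are affine functions $\xi(X)$ and $\zeta(Y)$, of mean 0, variance 1 and correlation $\alpha\in(0,1]$, such that*

$$\mathbb E[\zeta X]=\alpha\,\mathbb E[\xi X],\qquad\mathbb E[\xi Y]=\alpha\,\mathbb E[\zeta Y],\qquad2\alpha\langle\mathbb E[\xi X],\mathbb E[\zeta Y]\rangle\ge M(\pi)/d.$$

*Proof.* The centered coordinates of $X$ and of $Y$ span two subspaces of $L^2(\pi)$, each of dimension at most $d$. The singular value decomposition gives them orthonormal bases $(\xi_i)$ and $(\zeta_j)$ with $\mathbb E\xi_i\zeta_i=\alpha_i\in[0,1]$ and $\mathbb E\xi_i\zeta_j=0$ for $i\ne j$.

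Expand $X-\mathbb EX=\sum_i\xi_i\mathbb E[\xi_iX]$, and likewise for $Y$. This gives the two identities for each pair $(\xi_i,\zeta_i)$. It also gives $M(\pi)=\sum_i2\alpha_i\langle\mathbb E[\xi_iX],\mathbb E[\zeta_iY]\rangle$. Take the largest term. □

**The walk.** The procedure in Figure 3 reweights $\pi$ until $M$ falls to a target $M_*$.

> **Walk from $\pi$ with target $M_*>0$.** Set $w=\pi$. All queries in the support of $\pi$ start *active*, with energy 0. Repeat:
>
> 1. Deactivate every $q$ whose energy is at least $H$ or whose weight $w(q)$ is below $e^{-3L}$. Stop if no active query remains.
> 2. Let $\pi'$ be $w$ conditioned on the active queries. Stop if $M(\pi')\le M_*$.
> 3. Take $\xi,\zeta,\alpha$ from Lemma 4.1 for $\pi'$. With $\eta=e^{-3L}$, set
> $$\theta=\eta(\sqrt a\,\xi+\sqrt b\,\zeta),\qquad\phi=\eta(\sqrt a+\alpha\sqrt b)\,\xi,\qquad\psi=\eta(\sqrt b+\alpha\sqrt a)\,\zeta.$$
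> For a query $q$, the function $\xi$ is evaluated at $p(q)$.
> 4. Draw a uniform sign $\sigma$. For each active $q$, multiply $w(q)$ by $1+\sigma\theta$, and add $\eta^2(\xi^2+\zeta^2)$ to its energy.

**Figure 3.** The walk that generates one filter.

On active queries $|\xi|,|\zeta|\le e^{3L/2}$, so $|\theta|\le e^{-L}$ and all energies stay below $H+1$. Since $\theta$ has mean 0 under $\pi'$, step 4 preserves the active weight, and $w$ remains a probability distribution. Each step adds at least $2\eta^2$ to the sum of the energies, so the walk ends within $e^{O(L)}$ steps.

Summing over the steps, define two quadratic polynomials on $\mathbb R^d$:

$$F=\sum(\sigma\phi-\phi^2/2),\qquad G=\sum(\sigma\psi-\psi^2/2).$$

A query will be filtered by a threshold on $G$, which takes $O(d^2)$ time and space. Because $\cosh z\le e^{z^2/2}$, for each fixed $x\in\mathbb R^d$ we have

$$\mathbb Ee^{F(x)}\le1,\qquad\mathbb Ee^{G(x)}\le1.\tag{6}$$

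**Classes.** For $q\in Q$, sum over the steps in which $q$ is active to define

$$i(q)=\sum\theta^2/2,\qquad u(q)=\sum(\theta-\phi)^2/2,\qquad s(q)=\sum(\theta-\psi)^2/2.$$

Note that $\theta-\phi=\eta\sqrt b(\zeta-\alpha\xi)$ and $\theta-\psi=\eta\sqrt a(\xi-\alpha\zeta)$. Hence these three sums, as well as $\sum\phi^2/2$ and $\sum\psi^2/2$, are at most the energy of $q$.

A query is *typical* if it is active at the end and

$$\ln\frac{w(q)}{\pi(q)}\le i+\tau,\qquad F(p(q))\ge i-u-\tau,\qquad G(q)\ge i-s-\tau.\tag{7}$$

Its *type* $(\bar\imath,\bar u,\bar s)$ is $(i,u,s)$ rounded up to multiples of $\tau$. Each entry is at most $H$, so there are at most $K=(\delta^{-2}+1)^3$ types. A *class* $C$ is the set of typical queries of one type, and $\pi_C$ denotes $w$ conditioned on $C$. The class is *valid* if

$$w(C)\ge\delta/K\qquad\text{and}\qquad|p(C)|\le|p(\operatorname{supp}\pi)|\,e^{\bar u-\bar\imath+3\tau}.\tag{8}$$

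**The tree.** Each node has a distribution on $Q$, which is used only during preprocessing. The root has a given distribution $\pi_0$.

At a node of depth $j-1<J$, consider every type that keeps the sums along the path within the *budgets*

$$\sum\bar u\le(b+\gamma/2)L,\qquad\sum\bar s\le(a+\gamma/2)L.$$

For each such type, run $\lceil e^{\bar\imath+\tau}\rceil$ independent walks from the node's distribution, with target $M_j=\epsilon^{j/J}\delta^3/K^2$. Whenever a walk has a valid class $C$ of that type, create a child with distribution $\pi_C$. A query $q$ enters this child if $G(q)\ge\bar\imath-\bar s-2\tau$. By (7), every member of $C$ enters it.

By (5) and (8), a node of depth $j\ge1$ has $M\le\delta\epsilon^{j/J}$. A node of depth $J$ stores the point $x\in P$ that minimizes $\mathbb E\,W(x,Y)$. By Markov's inequality, this point answers at least a $1-\delta$ fraction of the node's distribution. The query returns the closest stored point that it reaches.

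### 4.2. Analysis of the filters

**Lemma 4.2.** *Run one walk from any node of depth less than $J$, and draw $Y$ from the final weights $w$. Let $\Gamma=(1+2\delta)L/J$. Then $\mathbb Eu(Y)\le b\Gamma$ and $\mathbb Es(Y)\le a\Gamma$, and $Y$ lies in a valid class with probability at least $1-14\delta$.*

*Proof.* We first bound the expected length of the walk by a potential, and then check the conditions for a valid class.

Let $D=(\sqrt a+\alpha\sqrt b)(\sqrt b+\alpha\sqrt a)/\alpha$. Condition (2) says that $D\ge(1-\alpha^2)/2$. Also $D\ge(\sqrt a+\sqrt b)^2\ge3/16$, where the last inequality follows from (2) at $\alpha=1/2$.

In step 4, the means of $X$ and $Y$ under $\pi'$ move by $\sigma\mathbb E_{\pi'}[\theta X]$ and $\sigma\mathbb E_{\pi'}[\theta Y]$, while $\mathbb E_{\pi'}\langle X,Y\rangle$ is unchanged on average. By Lemma 4.1, the expected decrease of $M=M(\pi')$ is therefore

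$$2\langle\mathbb E_{\pi'}[\theta X],\mathbb E_{\pi'}[\theta Y]\rangle\ge\eta^2DM/d.$$

Let $\mu$ be the active weight and $V(z)=\ln(1+z/(\delta M_*))$. Our potential is $\mu V(M)\ge0$, taken to be 0 if $\mu=0$. The function $V$ is concave, and $zV'(z)\ge1/(1+\delta)$ for $z\ge M_*$. So step 4 lowers the potential by at least $\mu\eta^2D/((1+\delta)d)$ in expectation.

If step 1 lowers $\mu$ to $\mu'$, then by (5) it raises the potential by at most $2\mu'\ln(\mu/\mu')\le2(\mu-\mu')$. These increases total at most 2. Initially $M/M_*=O_\delta(\epsilon^{-1/J})$, so

$$\mathbb E\sum\mu\eta^2D\le(1+\delta)d\big(\tfrac1J\ln(1/\epsilon)+O_\delta(1)\big)\le\Gamma.\tag{9}$$

The weights are martingales. Hence, given the signs so far, $Y$ is distributed according to the current $w$. The expected increments of $u(Y)$, $s(Y)$ and the energy of $Y$ are then

$$\mu\eta^2b(1-\alpha^2)/2,\qquad\mu\eta^2a(1-\alpha^2)/2,\qquad2\mu\eta^2.$$

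By (9), their expected totals are at most $b\Gamma$, $a\Gamma$ and $11\Gamma$. So $Y$ is deactivated for its energy with probability at most $11\Gamma/H\le12\delta$. It is deactivated for its weight with probability at most $|Q|e^{-3L}\le e^{-L}$.

Given $Y$ and the earlier signs, the next sign has mean $\theta$ as long as $Y$ is active. For $\chi\in\{\theta,\phi,\psi\}$ we have

$$\sigma\chi-\chi^2/2=(\sigma-\theta)\chi+\theta^2/2-(\theta-\chi)^2/2.$$

The sum of the terms $(\sigma-\theta)\chi$ over the active steps is a martingale with second moment at most $2(H+1)$. Moreover $\ln(1+\sigma\theta)=\sigma\theta-\theta^2/2+O(e^{-L}\theta^2)$. By Chebyshev's inequality, the probability that $Y$ stays active but violates (7) is $O_\delta(1/L)$.

It remains to check (8). The classes of weight below $\delta/K$ have total weight at most $\delta$. By (6), with probability at least $1-e^{-\tau}$, the sum of $e^{F(x)}$ over $x\in p(\operatorname{supp}\pi)$ is at most $|p(\operatorname{supp}\pi)|e^\tau$. Each $x\in p(C)$ contributes at least $e^{\bar\imath-\bar u-2\tau}$ to this sum, so every class then satisfies the second part of (8). Adding up the failure probabilities proves the lemma. □

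**Lemma 4.3.** *For any $\pi_0$, the tree answers a query drawn from $\pi_0$ with probability at least $2^{-2J-1}$.*

*Proof.* We compare the tree with a single random path. At each of the $J$ levels, the path runs one walk and moves to a valid class $C$ with probability $w(C)$. It fails with the remaining probability. At the end it draws a query from its last distribution. The path *succeeds* if it kept both budgets and the stored point answers that query.

Consider first the modified process in which each level is conditioned on not failing. By Lemma 4.2, given the past, the next $\bar u$ has mean at most

$$\frac{b\Gamma+\tau}{1-14\delta}=(b+O(\delta))\frac LJ.$$

It lies in $[0,H]$, so the sum of its deviations from these conditional means has variance at most $JH^2=\delta^2L^2$. By Chebyshev's inequality, $\sum\bar u\le(b+O(\delta))L$ with probability at least $8/9$. The same holds for $\bar s$, with $a$ in place of $b$.

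So the modified process succeeds with probability at least $7/9-\delta\ge1/2$. Each conditioning multiplied probabilities by at most 2. Hence the original path succeeds with probability at least $2^{-J-1}$.

For a node $v$ with distribution $\pi_v$, define $\beta_v$ on the support of $\pi_v$ as follows: $\pi_v(q)\beta_v(q)$ is the probability that a path continued from $v$ succeeds and draws $q$. At depth $J$, $\beta_v(q)$ indicates whether the stored point answers $q$. At other nodes,

$$\beta_v(q)=\mathbb E\left[\frac{w(q)}{\pi_v(q)}\,\beta_{v'}(q)\right]\le1.\tag{10}$$

Here $v'$ is the node given by the class of $q$. The term is zero unless that class exists, is valid, and keeps the budgets.

We claim that the subtree of a node $v$ of depth $J-k$ answers $q$ with probability at least $2^{-k}\beta_v(q)$. This is clear for $k=0$. For $k>0$, split (10) into parts $\beta^T$ according to the type $T$ of $q$. In part $T$ we have $w(q)/\pi_v(q)\le e^{\bar\imath+\tau}$.

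By induction, a single walk run for type $T$ therefore yields a child that $q$ enters, and whose subtree answers $q$, with probability at least $2^{1-k}e^{-\bar\imath-\tau}\beta^T$. All the walks and their subtrees are independent. The probability that none of them works is at most

$$\exp(-2^{1-k}\beta_v(q))\le1-2^{-k}\beta_v(q).$$

This proves the claim. Applying it at the root and averaging over $\pi_0$ gives the lemma. □

**Theorem 4.4.** *Let $a,b>0$ satisfy (2), and let $\gamma>0$. There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $n$ and $d$, the $(1+\epsilon)$-NN problem in $l_2^d$ can be solved with*

$$\text{query time }O(d\log n+\epsilon^{-(a+\gamma)d})\quad\text{and space }O(n\epsilon^{-(b+\gamma)d}).$$

*Queries are deterministic and always correct. The expected preprocessing time is $\epsilon^{-O(d)}n\log n$.*

*Proof.* There are $O_\delta(1)$ sequences of types. Since classes are nonempty, multiplying (8) along a path gives $\sum\bar\imath\le\ln|P|+\sum\bar u+3J\tau$. So the number of nodes with a given sequence is at most

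$$2^Je^{\sum\bar\imath+J\tau}\le2^J|P|\,e^{(b+\gamma/2+4\delta)L}.$$

By (6), a fixed query at a node enters at most $2e^{\bar s+3\tau}$ children of a given type in expectation. Testing all children of one node takes time $O_\delta(d^2e^{H+\tau})$. Thus the expected query time in one tree is at most $T_0=O_\delta(d^2)e^{(a+\gamma/2+O(\delta))L}$.

Cut off every search after time $2^{2J+2}T_0$. By Lemma 4.3 and Markov's inequality, a tree still answers at least a $2^{-2J-2}$ fraction of $\pi_0$ in expectation.

Build trees one after another, each time taking $\pi_0$ uniform on the queries of $Q$ that are not yet answered. After $O_\delta(L)$ trees, none remain with probability at least $1/2$. We check this by running all queries of $Q$, and restart if the check fails. The expected time for one cell is $|P|e^{O(L)}$.

Finally, the sizes $|P|$ sum to $2^{O(d)}n$ over all cells. For small $\epsilon$, the factors $2^{O(d)}$, $L^{O(1)}$ and $O_\delta(1)$ are each at most $e^{\delta L}$. The stated bounds follow when $\delta$ is small enough compared with $\gamma$. □

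For $a=b$, condition (2) reads $a\ge\alpha(1-\alpha)/(2(1+\alpha))$. The right side is largest at $\alpha=\sqrt2-1$, where it equals $(3-2\sqrt2)/2<0.086$.

## A. Value of the exponent

*Proof of Lemma 3.3.* The two branches of $R$ meet at $Z_0=2c^2-1$, and $\nu\le1/Z_0$ because $\lambda\le1$. So $R(Z)\ge\nu$ exactly on the interval from $Z_-=2m/(1-\nu)$ to $Z_+=1/\nu$. On this interval $|dR/d\ln Z|\le1$, which gives the Lipschitz bound.

Using $Z_0+1=2c^2$ and $Z_0-m=c^2$, we compute

$$\int_{Z_-}^{Z_+}\frac{d\ln Z}{1+R(Z)}=\frac12\ln\frac{Z_0-m}{Z_--m}+\ln\frac{Z_++1}{Z_0+1}=\ln\frac{\sqrt{1-\nu^2}}{2\nu c\sqrt m}=\ln\frac1\lambda=\frac{2L}d.$$

Since $f=1-(1+\nu)/(1+R)$ on the interval,

$$\nu L+\frac d2\int f=\frac d2\ln\frac{Z_+}{Z_-}-L=\frac d2\ln\frac{\lambda(1-\nu)}{2m\nu}=\frac d2\ln\frac{\sqrt{\lambda^2+4c^2m}-\lambda}{2m}.$$

Rationalizing the numerator shows that this is the logarithm of the right side of (1). □

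Regard the last expression as a function of $L$, with $\lambda=e^{-2L/d}$. It vanishes at $L=0$ and has derivative $\nu=(1+4c^2me^{4L/d})^{-1/2}$. Integrating this derivative gives the formula for $\rho$ in the abstract.
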